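# Sharp Gain and Experiment Bounds for Model-Free Formation Control of Proportionally Coupled Passive Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to choose the gain of a diffusively coupled network from noise-free steady-state experiments on its agents. The graph is connected and undirected. The agents are unknown SISO maximal equilibrium-independent passive systems, each with an unforced steady state. For agents able to hold a desired formation, Sharf, Koch, Zelazo and Allgöwer bounded from data the gain needed to come within $\varepsilon$ of it. We show that one sample per agent, taken close enough to the formation, improves their bound by a factor of order $\varepsilon$. For proportional controllers the order drops from $\varepsilon^{-2}$ to $\varepsilon^{-1}$, and the bound is exact when the sampled outputs are in formation. For these controllers we then approach the least gain of the actual agents. We are given a bound on the unforced outputs and a range of gains, with ratio $\kappa$, whose upper end meets the tolerance. With $O(\log(n/\delta)+\log\log\kappa)$ experiments on each of the $n$ agents, we find a gain that meets the tolerance and either uses at least a fraction $1-\delta$ of it or is the lowest in the range. On path graphs with sufficiently small $\varepsilon$, this count is optimal for deterministic procedures up to a constant factor.

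## I. Introduction

Large networks are often built from agents that are easier to test than to model. Passivity is useful for such networks because it reduces their analysis to a property of each component [2]. With maximal equilibrium-independent passivity (MEIP), the limit of the network is determined by the steady-state relations of its agents and controllers [3].

Strong coupling is a standard way to make heterogeneous agents nearly agree. It is analyzed using agent models in [4], [5]. Internal-model and funnel couplings [6], [7] change the structure of the controller instead. For linear systems, data informativity [8] asks exactly what a data set can guarantee, and it has recently been applied to synchronization [9].

The closest work is by Sharf, Koch, Zelazo and Allgöwer [1]. Their main theorem states that amplifying a fixed controller solves the practical formation problem for MEIP agents. They obtain a sufficient gain $m/M$, recalled in Section III, and bound it using three experiments per agent. Further experiments improve their estimate of $m/M$. However, $m/M$ itself can exceed the least sufficient gain by an arbitrarily large factor.

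Finding a steady state from experiments is also a separable convex program with unknown costs. Such programs are classically solved by refining piecewise-linear models [10]–[12]. Dong et al. [13] obtained a nearly linear bound on the total number of oracle calls, and Ghadiri et al. [14] extended it to weighted totals. Their bounds grow with the logarithm of the ratio between the initial and final optimality gaps. In the present problem, that ratio depends on the agents and diverges as $\varepsilon\to0$.

We make three contributions, all for SISO agents and exact steady-state measurements. First, for the controllers of [1] and agents able to hold the formation, we replace $m/M$ by $\rho\varepsilon/M$, where $\rho$ is an explicit function of one steady state per agent. For proportional controllers we identify the best possible constant (Theorem 2 and Corollary 1). Second, for proportional controllers and a known bound on the unforced outputs, we turn any sufficient gain into a nearly least one (Theorem 3). The number of experiments depends only on the number of agents, the relative slack, and, doubly logarithmically, the range of gains searched. Third, we prove a matching worst-case lower bound for deterministic procedures (Theorem 4).

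*Notations.* The graph $\mathcal G$ is simple, with $n\ge2$ vertices. Its incidence matrix $\mathcal E$ has one row per vertex, and $\mathcal E^\dagger$ is its pseudoinverse. The unit vectors are $\mathbf e_j$, and $\mathbf 1$ is the all-ones vector. The norm $\|\cdot\|$ is Euclidean. Points of $\mathbb R^2$ are ordered componentwise. If $\mathcal G$ is connected, the Cauchy–Schwarz inequality along a path and around a vertex gives

$$\max_i y_i-\min_i y_i\le\sqrt n\,\|\mathcal E^Ty\|,\qquad \|\mathcal E\mathcal E^Ty\|_\infty\le\sqrt n\,\|\mathcal E^Ty\|. \tag{1}$$

## II. Background: Passivity and Steady-State Experiments

### A. Diffusively Coupled Systems

Each vertex carries a SISO agent with input $u_i$ and output $y_i$. Each edge carries a SISO controller with input $\zeta_e$ and output $\mu_e$. At gain $\alpha>0$, they are connected by $\zeta=\mathcal E^Ty$ and $u=-\alpha\mathcal E\mu$. We write $k_i$ and $\gamma_e$ for their sets of steady-state input-output pairs.

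**Definition 1** ([3]). A system is (output-strictly) *MEIP* if its steady-state relation is maximally monotone and it is (output-strictly) passive with respect to each pair in that relation.

For MEIP systems there are closed convex functions with $\partial K_i^\star=k_i^{-1}$ and $\partial\Gamma_e=\gamma_e$ [17, §24]. Their sums are denoted $K^\star$ and $\Gamma$. A pair $(u,y)$ is a steady state of the network if $(u_i,y_i)\in k_i$ for all $i$ and $u\in-\alpha\mathcal E\gamma(\mathcal E^Ty)$.

**Theorem 1** ([3]; see [1, Theorem 1 and Lemma 1]). *If the agents are MEIP, the controllers are output-strictly MEIP, and a steady state exists, then the closed loop converges to a steady state.*

We adopt this theorem with the well-posedness conventions of those papers. Our results concern all steady states, and Theorem 1 serves only to interpret them as limits of trajectories.

### B. Monotone Curves and Experiments

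A maximally monotone relation in $\mathbb R^2$ is a totally ordered curve. For each $\beta>0$, the map $(u,y)\mapsto u+\beta y$ is an order-preserving homeomorphism of this curve onto $\mathbb R$. This is Minty's parametrization [17, §24].

We use the experiment of [1]. Agent $i$ is placed alone in the loop $u_i=p-\beta y_i$, for any chosen $\beta>0$ and $p\in\mathbb R$, and its steady state is measured exactly. The result is the unique point $P_i(\beta,p)\in k_i$ on the line $u+\beta y=p$.

We also use a simple family of agents. If $f$ is nondecreasing and Lipschitz, then

$$\dot y=-f(y)+u \tag{2}$$

is MEIP, with relation $u=f(y)$ and storage function $\frac12(y-\bar y)^2$ at the steady output $\bar y$.

## III. Problem Formulation

Let $\zeta^\star=\mathcal E^Ty^\star$ be the desired formation. We measure outputs from $y^\star$ and relative outputs from $\zeta^\star$, so the formation error is $\|\zeta\|$. We normalize $\Gamma(0)=0$.

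**Assumption 1.** The graph is connected. Each agent is MEIP and has a steady state $(0,y_{i,0})$. The controllers are output-strictly MEIP, each $\gamma_e$ is a function on $\mathbb R$, and $0$ is the unique minimizer of $\Gamma$ on $\operatorname{Im}\mathcal E^T$.

This assumption holds throughout. The analysis in [1] also uses the points $(0,y_{i,0})$ and a finite $\Gamma$, and output-strict passivity makes $\gamma_e$ single-valued. We write $R>0$ for a bound on all $|y_{i,0}|$. Only Section V requires $R$ to be known.

**Problem 1.** Given $\varepsilon>0$, use experiments to find a gain at which every steady state satisfies $\|\zeta\|\le\varepsilon$.

By [1, Theorem 2 and Remark 2], every $\alpha>m/M$ is sufficient, where

$$m=K^\star(0)-\min K^\star,\qquad M=\min\{\Gamma(\zeta):\zeta\in\operatorname{Im}\mathcal E^T,\ \|\zeta\|=\varepsilon\}.$$

We call the controllers *proportional* if $\gamma_e(\zeta_e)=\zeta_e$ for all $e$. They may still be dynamic. In this case $m/M=2m/\varepsilon^2$.

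**Lemma 1.** *At every gain there is a steady state with $\|y\|_\infty\le R$. For proportional controllers, all steady states at gain $\alpha$ have the same error $r(\alpha)$. Moreover, $r(\alpha)$ is nonincreasing and $\alpha r(\alpha)$ is nondecreasing.*

*Proof.* Optimality of $0$ gives $\mathcal E\gamma(0)=0$. On $\operatorname{Im}\mathcal E^T$, the function $\Gamma$ is therefore the sum of the convex functions $\Gamma_e(\zeta_e)-\gamma_e(0)\zeta_e$, each minimized at $0$. Clipping all outputs to $[-R,R]$ increases none of these terms and none of the $K_i^\star$. Hence $K^\star(y)+\alpha\Gamma(\mathcal E^Ty)$ attains its minimum in $[-R,R]^n$. Since $\Gamma$ is differentiable, the minimizer is a steady-state output.

For proportional controllers, take steady states at gains $\alpha\le\alpha'$ with errors $r,r'$. Monotonicity and Cauchy–Schwarz give

$$(\alpha r-\alpha'r')(r-r')\le(\alpha\zeta-\alpha'\zeta')^T(\zeta-\zeta')\le0 .$$

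Either of $r<r'$ and $\alpha r>\alpha'r'$ would make the left side positive. The remaining claims follow. ∎

The next problem asks for a gain that is not wasteful.

**Problem 2.** The controllers are proportional. We are given $R$, $\varepsilon$, $\delta\in(0,\frac14]$, and gains $0<\underline\alpha<\overline\alpha$ with $\kappa=\overline\alpha/\underline\alpha\ge2$ and $r(\overline\alpha)\le\varepsilon$. Use experiments to find $\hat\alpha\in[\underline\alpha,\overline\alpha]$ such that

$$r(\hat\alpha)\le\varepsilon,\qquad\text{and}\qquad r(\hat\alpha)\ge(1-\delta)\varepsilon\ \text{ unless }\hat\alpha=\underline\alpha .$$

By Lemma 1, no smaller gain in the range has error below $(1-\delta)\varepsilon$.

## IV. Practical Formation Control from One Sample per Agent

We first find what one point on each agent's curve guarantees, and then explain how to measure suitable points.

### A. Theory

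For $\bar u\in\mathbb R^n$, put $s=\mathbf 1^T\bar u$ and

$$\rho(\bar u)=\max_{1\le j\le n}\|\mathcal E^\dagger(\bar u-s\mathbf e_j)\|.$$

The $j$th term is the least norm of a flow that supplies $\bar u$ when agent $j$ absorbs the whole imbalance $s$. Routing each $\bar u_i$ along a path to $j$ shows that

$$\rho(\bar u)\le\sqrt n\,\|\bar u\|_1. \tag{3}$$

**Theorem 2.** *Let Assumption 1 hold, and let $(\bar u_i,\bar y_i)\in k_i$ for each $i$. Put $\bar\zeta=\mathcal E^T\bar y$ and $\rho=\rho(\bar u)$.*

*i) If $\Gamma(\bar\zeta)<M$, then every steady state satisfies $\|\zeta\|<\varepsilon$ whenever*

$$\alpha>\frac{\rho\,(\varepsilon+\|\bar\zeta\|)}{M-\Gamma(\bar\zeta)}. \tag{4}$$

*ii) For proportional controllers, $r(\alpha)^2\le\|\bar\zeta\|^2+\rho^2/\alpha^2$ for all $\alpha>0$.*

*iii) For proportional controllers and each $\alpha>0$, some agents satisfying Assumption 1 have these same samples and $r(\alpha)=\rho/\alpha$.*

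*In particular, if the controllers are proportional and $\bar\zeta=0$, then $\alpha$ solves Problem 1 for all agents consistent with the samples if and only if $\alpha\ge\rho/\varepsilon$.*

The samples need not satisfy $s=0$, and they do not reveal the common level at which the outputs settle. The following lemma removes that level from the estimate.

**Lemma 2.** *For each steady state at gain $\alpha$, there is a vector $\bar\mu$ with $\|\bar\mu\|\le\rho$ and*

$$(\alpha\gamma(\zeta)-\bar\mu)^T(\zeta-\bar\zeta)\le0 .$$

*Proof.* Let $z=y-\bar y$, and let $c$ be the point of $[\min_i z_i,\max_i z_i]$ closest to $0$. Whenever $z_i-c$ is nonzero, it has the same sign as $z_i$. Monotonicity of $k_i$ thus gives $(u_i-\bar u_i)(z_i-c)\ge0$ for every $i$.

Write $c=\pi^Tz$ with $\pi$ a probability vector. Summing over $i$ and using $\mathbf 1^Tu=0$ yields

$$u^Tz\ge(\bar u-s\pi)^Tz .$$

The vector $\bar u-s\pi$ is a convex combination of the vectors $\bar u-s\mathbf e_j\in\operatorname{Im}\mathcal E$. It therefore equals $-\mathcal E\bar\mu$ for some $\|\bar\mu\|\le\rho$. Now substitute $u=-\alpha\mathcal E\gamma(\zeta)$. ∎

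*Proof of Theorem 2.* i) Suppose $\|\zeta\|=\lambda\varepsilon$ with $\lambda\ge1$. Convexity gives $\Gamma(\zeta)\ge\lambda M$. Using $\Gamma(\bar\zeta)\ge0$ and Lemma 2,

$$\alpha\lambda\,(M-\Gamma(\bar\zeta))\le\alpha(\Gamma(\zeta)-\Gamma(\bar\zeta))\le\alpha\gamma(\zeta)^T(\zeta-\bar\zeta)\le\lambda\rho\,(\varepsilon+\|\bar\zeta\|).$$

This contradicts (4).

ii) By Lemma 2, $\zeta$ lies in the ball that has the segment from $\bar\zeta$ to $\bar\mu/\alpha$ as a diameter. The parallelogram law gives

$$\|\zeta\|\le\tfrac12\|\bar\zeta+\bar\mu/\alpha\|+\tfrac12\|\bar\zeta-\bar\mu/\alpha\|\le\sqrt{\|\bar\zeta\|^2+\rho^2/\alpha^2}.$$

iii) Let $j$ attain the maximum defining $\rho$. Set

$$u=\bar u-s\mathbf e_j,\qquad y=-\alpha^{-1}(\mathcal E\mathcal E^T)^\dagger u+c\mathbf 1,$$

choosing $c$ so that $s(y_j-\bar y_j)<0$ if $s\ne0$. For each $i$ there is then a nondecreasing, surjective, Lipschitz $f_i$ with $f_i(\bar y_i)=\bar u_i$ and $f_i(y_i)=u_i$. The corresponding agents (2) satisfy Assumption 1. Their network has the steady state $(u,y)$, whose error is $\|\mathcal E^\dagger u\|/\alpha=\rho/\alpha$. ∎

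### B. Determining the Gain from Data

**Corollary 1.** *Suppose also, as in [1, Proposition 2], that each agent has a steady state $(u_i^\star,0)$ at its desired output. Then every*

$$\alpha>\rho(u^\star)\,\varepsilon/M$$

*solves Problem 1. For all sufficiently large $\beta$, the samples $P_i(\beta,0)$ satisfy the checkable condition $\Gamma(\bar\zeta)\le M/2$. The threshold (4) computed from them is then at most $4\sqrt n\,\|u^\star\|_1\,\varepsilon/M$.*

*Proof.* The first claim is Theorem 2(i) with $\bar y=0$. In the experiment, $\bar u_i=-\beta\bar y_i$ and $(\bar u_i-u_i^\star)\bar y_i\ge0$. Hence $|\bar u_i|=\beta|\bar y_i|\le|u_i^\star|$, so $\bar\zeta\to0$ as $\beta\to\infty$. Finally, $\Gamma(\bar\zeta)<M$ implies $\|\bar\zeta\|<\varepsilon$, and (3) applies. ∎

**Remark 1.** Neither $m$ nor $u^\star$ depends on $\varepsilon$. When $m>0$, these thresholds are therefore $O(\varepsilon)$ times $m/M$, for every admissible controller. For proportional controllers and $\|\bar\zeta\|<\varepsilon$, the least gain certified by the samples lies between $\rho/\varepsilon$ and $\rho/\sqrt{\varepsilon^2-\|\bar\zeta\|^2}$.

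## V. Iterative Experiments: Approaching the Least Gain

Theorem 2 protects against the worst agents consistent with the samples. The actual agents may need much less gain. We now determine how many experiments it takes to find out.

### A. An Upper Bound

**Theorem 3.** *Under Assumption 1, a deterministic procedure solves Problem 2 with at most*

$$2\lceil\log_2\log_2\kappa\rceil+C\log_2(n/\delta)$$

*experiments on each agent, where $C$ is an absolute constant.*

We rescale inputs and outputs so that $\varepsilon=1$. The proof locates the order of magnitude of the gain, then a common level for the outputs, and finally the gain itself. The first step rests on Theorem 2.

**Lemma 3.** *Let $\Lambda=3n^2/\delta$. For any $a>0$, two experiments per agent certify one of the inequalities $r(a)\ge1-\delta$ and $r(\Lambda a)\le1$.*

*Proof.* Put $t=\sqrt n\,a$ and measure $P_i(t/R,\pm2t)$. Let $I_i$ be the interval between the two measured outputs, and compute

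$$D=\min\{\|\mathcal E^Ty\|:y_i\in I_i\text{ for all }i\}.$$

Suppose $D\ge1-\delta$. If $r(a)>1$, the first inequality holds. Otherwise, by (1), the steady state of Lemma 1 has $|u_i|\le t$ and $|y_i|\le R$. Thus $|u_i+ty_i/R|\le2t$, so $y_i\in I_i$ and $r(a)\ge D\ge1-\delta$.

Suppose $D<1-\delta$. The point $(0,y_{i,0})$ lies between the two samples. The upper sample therefore has output at least $-R$, and hence input at most $3t$. Likewise, the lower sample has input at least $-3t$. Every output in $I_i$ is thus attained on $k_i$ with an input of magnitude at most $3t$. Apply Theorem 2(ii) and (3) at a minimizer defining $D$:

$$r(\Lambda a)\le D+\frac{3n^{3/2}t}{\Lambda a}=D+\delta\le1. \qquad∎$$

Start with $[\alpha_1,\alpha_2]=[\underline\alpha,\overline\alpha]$. While $\alpha_2/\alpha_1>2\Lambda$, apply Lemma 3 with $a=\sqrt{\alpha_1\alpha_2/\Lambda}$. According to the outcome, raise $\alpha_1$ to $a$ or lower $\alpha_2$ to $\Lambda a$. Either update replaces $\alpha_2/(\Lambda\alpha_1)$ by its square root. After at most $\lceil\log_2\log_2\kappa\rceil$ steps,

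$$\alpha_2/\alpha_1\le2\Lambda,\qquad r(\alpha_2)\le1,\qquad r(\alpha_1)\ge1-\delta\ \text{ unless }\alpha_1=\underline\alpha. \tag{5}$$

Rescale the inputs so that $\alpha_1=1$, and define

$$U=\sqrt n\,\alpha_2,\qquad \eta=\frac{\delta^2}{96nU},\qquad N=\lceil U/\eta\rceil+3n .$$

For $\alpha\in[1,\alpha_2]$, Lemma 1 gives $r(\alpha)\le\alpha r(\alpha)\le\alpha_2$. By (1), the steady states then satisfy

$$\|u\|_\infty\le U,\qquad \max_i y_i-\min_i y_i\le U. \tag{6}$$

Their common level may still lie anywhere in $[-R,R]$, and bisecting that interval would make the count depend on $R$. Instead we find a level to which the steady states can be translated with almost no change of input.

For each agent, consider the sorted list of the outputs of $P_i(\eta/R,j\eta)$, $j=-N,\dots,N$. Let $c$ be the $h$th smallest entry of all lists together, where $h=\lceil n(2N+1)/2\rceil$. Finding $c$ is a selection problem in sorted lists [15]. We use a folklore halving rule and check its cost for each list.

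**Lemma 4.** *The level $c$ can be found with at most $\lceil\log_2(2N+2)\rceil$ experiments per agent. For every $\alpha\in[1,\alpha_2]$, there are points $(u_i',y_i')\in k_i$ with*

$$\|\mathcal E^Ty'\|=r(\alpha),\qquad \|u'+\alpha\mathcal E\mathcal E^Ty'\|_1\le2n\eta,\qquad |u_i'+y_i'-c|\le3U .$$

*Proof.* Break ties by agent and then by position. Let $S$ consist of the $h$ smallest entries, and let $h_i$ of them belong to list $i$. Maintain bounds $a_i\le h_i\le b_i$, initially $0$ and $2N+1$. Call a list open if $a_i<b_i$. Put $g_i=\lceil(a_i+b_i)/2\rceil$, and measure entry $g_i$ of each open list.

- If $\sum_i g_i\le h$, the smallest of these entries is in $S$. Otherwise $h_i<g_i$ for every open list, which would give $h<\sum_i g_i$. Set $a_i=g_i$ for its list.
- If $\sum_i g_i>h$, the largest of these entries is not in $S$. Otherwise $h_i\ge g_i$ for every list. Set $b_i=g_i-1$ for its list.

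Only the updated list needs a new measurement, and its number of candidates has been halved, up to rounding. This proves the count. At termination, $c$ is the largest measured entry in $S$.

Now take a steady state $(u,y)$ with $\|y\|_\infty\le R$. If $\min_i y_i\le c\le\max_i y_i$, then $(u',y')=(u,y)$ works by (6). At least half of all entries are at most $c$, and at least half are at least $c$. By symmetry, it remains to treat $\min_i y_i>c$.

Put $p_i=u_i+\eta y_i/R$. Then $|p_i|\le U+\eta$ and $\sum_i p_i\le n\eta$. Let $j_i$ be the largest index in list $i$ whose entry is at most $c$, or $-N-1$ if there is none. The median property gives $\sum_i j_i\ge-n/2$. Since $y_i>c$, we have $p_i>j_i\eta$ for every $i$, and

$$\sum_i(p_i-j_i\eta)\le2n\eta .$$

In particular, $j_i\eta\ge-U-\eta-2n\eta\ge-N\eta$, so each $j_i$ is an actual index.

Set $y'=y-(\min_i y_i-c)\mathbf 1$. The arc of $k_i$ from $P_i(\eta/R,j_i\eta)$ to $(u_i,y_i)$ contains a point $(u_i',y_i')$, and

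$$0\le u_i-u_i'\le p_i-j_i\eta .$$

Since $\mathcal E^Ty'=\mathcal E^Ty$, the first two claims follow. The last follows from $|u_i'|\le U+2n\eta\le2U$ and $|y_i'-c|\le U$. ∎

The search is now confined to arcs whose size is polynomial in $n/\delta$. On these arcs we refine piecewise-linear models, in the tradition of [10]–[12]. We need a count for each agent, so Appendix A gives a full proof of the required form.

**Lemma 5.** *For each $i$, let $Q_i^-\le Q_i^+$ be distinct known points of $k_i$ spanning a rectangle of area at most $A$, where $A>0$. Let $H:\mathbb R^n\to\mathbb R$ be a known convex function, and let $T\ge1$ be an integer. At most $16T$ experiments per agent produce $(\tilde u,\tilde y)$ such that $-\tilde u\in\partial H(\tilde y)$, each $\tilde y_i$ lies between the outputs of $Q_i^\pm$, and*

$$(u-\tilde u)^T(y-\tilde y)\ge-2^{-T}nA/4$$

*whenever each $(u_i,y_i)$ lies on $k_i$ between $Q_i^-$ and $Q_i^+$.*

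*Proof of Theorem 3.* Obtain (5) and the level $c$, and measure $Q_i^\pm=P_i(1,c\pm3U)$. The two side lengths of each rectangle sum to $6U$, so we may take $A=9U^2$. Apply Lemma 5 with

$$H(y)=\max_{\alpha\in[1,\alpha_2]}\frac\alpha2\Big(\|\mathcal E^Ty\|^2-(1-\delta/2)^2\Big),\qquad T=\Big\lceil\log_2\frac{18nU^2}{\delta^2}\Big\rceil. \tag{7}$$

The inclusion $-\tilde u\in\partial H(\tilde y)$ means that $\tilde u=-\hat\alpha\mathcal E\mathcal E^T\tilde y$ for some $\hat\alpha$ attaining the maximum at $\tilde y$. We return this $\hat\alpha$.

Let $(u',y')$ be given by Lemma 4 at gain $\hat\alpha$. Its points lie between the $Q_i^\pm$. Put $z=y'-\tilde y$ and $w=u'+\hat\alpha\mathcal E\mathcal E^Ty'$. Then $\|z\|_\infty\le6U$ and $u'-\tilde u=w-\hat\alpha\mathcal E\mathcal E^Tz$. Lemma 5 gives

$$\|\mathcal E^Tz\|^2\le\hat\alpha\|\mathcal E^Tz\|^2\le w^Tz+\frac{\delta^2}8\le12n\eta U+\frac{\delta^2}8=\frac{\delta^2}4 .$$

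Hence $r(\hat\alpha)$ differs from $\|\mathcal E^T\tilde y\|$ by at most $\delta/2$.

If $\hat\alpha<\alpha_2$, maximality in (7) gives $\|\mathcal E^T\tilde y\|\le1-\delta/2$, so $r(\hat\alpha)\le1$. If $\hat\alpha>\alpha_1$, it gives $\|\mathcal E^T\tilde y\|\ge1-\delta/2$, so $r(\hat\alpha)\ge1-\delta$. The endpoint cases follow from (5).

The number of experiments on each agent is at most

$$2\lceil\log_2\log_2\kappa\rceil+\lceil\log_2(2N+2)\rceil+2+16T .$$

Since $U\le6n^{5/2}/\delta$, both $N$ and $2^T$ are bounded by fixed polynomials in $n/\delta$. ∎

> **Algorithm 1: Tuning the gain for proportional controllers**
> 1. Apply Lemma 3 repeatedly until (5) holds.
> 2. Find the level $c$ by Lemma 4, and measure $P_i(1,c\pm3U)$.
> 3. Run the refinement of Lemma 5 with (7), and return $\hat\alpha$ in the original units.

**Remark 2.** Under its hypothesis, Corollary 1 supplies $\overline\alpha=O(1/\varepsilon)$. For fixed agents, $\delta$ and $\underline\alpha$, Algorithm 1 then uses $O(\log\log(1/\varepsilon))$ experiments per agent. A bound $R$ can be read from two samples per agent whose inputs have opposite signs. The constant $C$ is large and has not been optimized.

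### B. A Matching Lower Bound

**Theorem 4.** *Let $\mathcal G$ be the path on $n$ vertices, and let $R/\varepsilon\ge3\sqrt n\,2^{nq}$. Suppose a deterministic procedure solves Problem 2 for all agents satisfying its hypotheses and Assumption 1, with at most $q$ experiments per agent. Then*

$$4^q\ge\max\Big\{\frac{\ln\kappa}{2\delta},\ \frac{\lfloor n/4\rfloor}{12}\Big\}.$$

The proof is in Appendix B. It uses a bisection adversary of the kind applied to parallel links in [16].

Theorems 3 and 4 determine the deterministic cost of Problem 2. In the worst case over graphs on $n$ vertices, agents and ratios $R/\varepsilon$, it is

$$\Theta\big(\log(n/\delta)+\log\log\kappa\big)$$

experiments per agent. In particular, no fixed number of experiments per agent solves Problem 2 for all network sizes, even with $\delta=\frac14$ and $\kappa=2$.

## VI. Case Study: Vehicles with Drag

We take an instance of the vehicle model of [1] that can be solved by hand. Thirty vehicles on a cycle obey

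$$\dot y_i=-|y_i|y_i+u_i+w_i,\qquad w_i=(-1)^i .$$

The controllers are proportional, $y^\star=0$ and $\varepsilon=0.2$.

Here $K_i^\star(y)=|y|^3/3-w_iy$, so $m=20$ and $M=0.02$. Even with $m$ known exactly, the bound of [1] is $m/M=1000$.

We have $\mathcal E\mathcal E^Tw=4w$. The single experiment $P_i(1000,0)$ gives $\rho^2<7.5$ and $\|\bar\zeta\|^2<1.2\cdot10^{-4}$. Theorem 2(ii) then certifies $\alpha=13.72$.

The true steady state is $y=\theta w$, where $\theta>0$ solves $\theta^2+4\alpha\theta=1$. Its error is $\sqrt{120}\,\theta$, so the least sufficient gain is about $13.69$. This instance is favorable because the sampled inputs sum to zero.

## VII. Conclusions and Future Work

For SISO MEIP agents able to hold the formation, one sample per agent near the formation improves the gain bound of [1] by a factor of order $\varepsilon$. For proportional controllers, we found the exact gain certified by samples in formation. We also found the worst-case number of experiments needed to approach the least gain deterministically, up to a constant factor.

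The results assume exact measurements and unrestricted experiment gains. We leave open the effect of noise, the cost of Problem 2 for nonlinear controllers, and lower bounds for randomized procedures or moderate $R/\varepsilon$.

## References

[1] M. Sharf, A. Koch, D. Zelazo, and F. Allgöwer, "Model-free practical cooperative control for diffusively coupled systems," arXiv:1906.05204.

[2] M. Arcak, "Passivity as a design tool for group coordination," *IEEE Trans. Automat. Control*, vol. 52, 2007.

[3] M. Bürger, D. Zelazo, and F. Allgöwer, "Duality and network theory in passivity-based cooperative control," *Automatica*, vol. 50, 2014.

[4] J. M. Montenbruck, M. Bürger, and F. Allgöwer, "Practical synchronization with diffusive couplings," *Automatica*, vol. 53, 2015.

[5] J. Kim, J. Yang, H. Shim, J.-S. Kim, and J. H. Seo, "Robustness of synchronization of heterogeneous agents by strong coupling and a large number of agents," *IEEE Trans. Automat. Control*, vol. 61, 2016.

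[6] M. Bürger and C. De Persis, "Dynamic coupling design for nonlinear output agreement and time-varying flow control," arXiv:1311.7562.

[7] J. G. Lee, T. Berger, S. Trenn, and H. Shim, "Edge-wise funnel output synchronization of heterogeneous agents with relative degree one," arXiv:2110.05330.

[8] H. J. van Waarde, J. Eising, H. L. Trentelman, and M. K. Camlibel, "Data informativity: A new perspective on data-driven analysis and control," *IEEE Trans. Automat. Control*, vol. 65, 2020.

[9] Y. Li and M. K. Camlibel, "Data-driven synchronization for network systems with noiseless data," arXiv:2512.06136.

[10] R. R. Meyer, "Two-segment separable programming," *Management Science*, vol. 25, 1979.

[11] D. S. Hochbaum and J. G. Shanthikumar, "Convex separable optimization is not much harder than linear optimization," *J. ACM*, vol. 37, 1990.

[12] R. E. Burkard, H. W. Hamacher, and G. Rote, "Sandwich approximation of univariate convex functions with an application to separable convex programming," *Naval Research Logistics*, vol. 38, 1991.

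[13] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, and G. Ye, "Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity," arXiv:2208.03811.

[14] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff, and G. Ye, "Improving the bit complexity of communication for distributed convex optimization," arXiv:2403.19146.

[15] G. N. Frederickson and D. B. Johnson, "The complexity of selection and ranking in X+Y and matrices with sorted columns," *J. Comput. System Sci.*, vol. 24, 1982.

[16] J. Fearnley, M. Gairing, P. Goldberg, and R. Savani, "Learning equilibria of games via payoff queries," arXiv:1302.3116.

[17] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.

## Appendix

### A. Proving Lemma 5

*Cells.* Fix an agent. The *root* is the axis-parallel rectangle spanned by $Q_i^\pm$. A rectangle of positive area with its lowest and highest corners on $k_i$ is *split* by the experiment whose line contains its falling diagonal. The measured point divides that diagonal in some ratio $\lambda:(1-\lambda)$. It spans a *child* with each of the two corners, and both children have $\lambda(1-\lambda)\le\frac14$ times the parent's area.

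A *cell* is any rectangle obtainable from the root in this way, whether or not it has been revealed. The rays of constant output going down from $Q_i^-$ and up from $Q_i^+$ also count as cells, of area zero. A *leaf* is a revealed cell that has not been split.

The *size* $|B|$ of a cell is its area rounded up to a number $4^{-j}A$, $j\ge0$, or zero if its area is zero. Siblings have equal size, at most a quarter of their parent's.

The map $(u,y)\mapsto u+y$ identifies cells with intervals of positive length. Any two are nested or have disjoint interiors. Let $d(B,B')$ be the largest size of a cell lying between $B$ and $B'$, or zero if there is none. For revealed $B,B'$ this is computable, since any unrevealed cell between them lies in a leaf between them.

*Procedure.* The *model* of an agent consists of its two rays and the rising diagonals of its other leaves. It is the subdifferential of a closed convex function $F_i(y_i)$ with compact domain. Minimizing $\sum_iF_i+H$ gives a pair $(u,y)$ on the models with $-u\in\partial H(y)$, by the sum rule for subdifferentials [17, Theorem 23.8].

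Let $(u^0,y^0)$ be such a pair before any split. For each agent, let $C^0$ be a leaf whose part of the model contains its point, and put $\phi^0=A$. For $t=0,\dots,T-1$, do the following.

1. For each agent, keep splitting leaves $B$ with $|B|\ge\max\{\phi^t,d(C^t,B)\}$.
2. Compute $(u^{t+1},y^{t+1})$ for the new models, and the corresponding leaves $C^{t+1}$.
3. For each agent, set $\phi^{t+1}=\frac14\max\{\phi^t,d(C^t,C^{t+1})\}$.

Step 1 terminates because $\phi^t>0$. All thresholds and nonzero sizes have the form $4^{-j}A$, so $|C^t|\le\phi^t$ for every $t$.

*Accuracy.* Take a point on the rising diagonal of a cell and any other point of that cell. The product of their coordinate differences is at least $-\frac14$ times the area. For points in two cells that are not nested, the product is nonnegative and at least the area of any cell between them.

Either $C^{t+1}\subseteq C^t$ or these cells are not nested. Writing $d_i=d(C_i^t,C_i^{t+1})$, in both cases we get

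$$(u_i^{t+1}-u_i^t)(y_i^{t+1}-y_i^t)\ge(d_i-\phi_i^t)/4 .$$

The left sides have a nonpositive sum because $\partial H$ is monotone. Thus $\sum_i d_i\le\sum_i\phi_i^t$, and step 3 gives $\sum_i\phi_i^{t+1}\le\frac12\sum_i\phi_i^t$.

A point of $k_i$ between the $Q_i^\pm$ either lies in $C_i^T$ or is comparable with every point of $C_i^T$. Hence $(u_i-u_i^T)(y_i-y_i^T)\ge-\phi_i^T/4$. Summing proves the required inequality for $(\tilde u,\tilde y)=(u^T,y^T)$.

*Counting experiments.* Fix an agent. All times below lie in $\{0,\dots,T-1\}$. Choose $z_t$ in the interval of $C^t$, avoiding the countably many endpoints of cells. A cell between $z_{t-1}$ and $z_t$ lies inside $C^{t-1}$, inside $C^t$, or between them. Therefore

$$\text{every cell between }z_{t-1}\text{ and }z_t\text{ has size at most }4\phi^t. \tag{8}$$

Call $B$ *critical* at time $t$ if $|B|\ge4\phi^t$ and no cell of size at least $|B|$ lies between $z_t$ and $B$.

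If a cell $B'$ with parent $B$ is split at time $t$, then $B$ is critical. Indeed, $|B|\ge4|B'|\ge4\phi^t$. A cell of size at least $|B|$ between $z_t$ and $B$ would be too large to lie in $C^t$. It would then lie between $C^t$ and $B'$, preventing the split. So it suffices to show that at most $8(T-1)$ cells are ever critical, as this allows at most $1+16(T-1)$ splits.

Call $B$ *crossed* if there are times $t'<t''$ such that $z_{t'}$ and $z_{t''}$ lie on opposite sides of $B$, and $|B|>4\phi^t$ for all $t'<t\le t''$.

We first count critical cells that are not crossed. For a size $\sigma>0$, a *$\sigma$-run* starts at a time with $\phi^t=\sigma/4$ and continues while $\phi^t\le\sigma/16$. Since $\phi^0=A$ and $\phi^{t+1}\ge\phi^t/4$, every time at which a cell of size $\sigma$ is critical belongs to a $\sigma$-run. Each positive time starts one run, so there are at most $T-1$ runs in total.

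Let $Z$ be the convex hull of the points $z_t$ of a $\sigma$-run. Cells of size $\sigma$ have disjoint interiors, and those contained in $Z$ are crossed. At most two others contain an endpoint of $Z$. Among those wholly outside $Z$, only the nearest on each side can be critical during the run. Hence at most $4(T-1)$ critical cells are not crossed.

It remains to count the crossed cells, which are finite in number because all thresholds are positive. For a crossed $B$, shorten its window so that $z_t\in B$ for $t'<t<t''$. By (8), there is at least one such time. Let $b$ be the common size of the children of $B$.

If $b>4\phi^t$ for all $t'<t\le t''$, both children are crossed. Otherwise, for some such $t$, we have $b\le4\phi^t<|B|$, and $B$ contains $z_{t-1}$ or $z_t$. The cells containing a given point form a chain, and for a given $t$ at most one of them satisfies these inequalities. So at most $2(T-1)$ crossed cells are of the second kind.

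Every other crossed cell has two crossed children. The number of those is at most the number of the second kind. There are therefore at most $4(T-1)$ crossed cells, which completes the count. ∎

### B. Proving Theorem 4

Normalize $\varepsilon=\underline\alpha=1$, so that $\overline\alpha=\kappa$. We construct agents (2) while the procedure runs.

*Reduction to comparisons.* Maintain a common output interval $I$, initially $[-R,R]$, and input intervals $J_i$, initially $[-2\kappa,2\kappa]$. Each $f_i$ is fixed outside the interior of $I$, and takes the values $\min J_i$ and $\max J_i$ at its two ends. Initially it is constant on each side of $I$.

Suppose the procedure requests $P_i(\beta,p)$. Let $x$ be the midpoint of $I$ and put $g=p-\beta x$. We may make either of the following moves, provided the new $J_i$ is nonempty:

- keep the right half of $I$, and replace $J_i$ by $J_i\cap[g,\infty)$;
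- keep the left half of $I$, and replace $J_i$ by $J_i\cap(-\infty,g]$.

Extend every $f_l$ linearly over the discarded half. After the first move, $f_i(x)+\beta x\ge p$, so the requested point has output at most $x$ and lies on the fixed part of the curve. The second move is symmetric. Thus each experiment can be answered at the cost of one comparison, whose outcome we choose.

After at most $nq$ experiments, $I$ has length at least $6\sqrt n$. Take any $v\in\prod_iJ_i$ with $\mathbf 1^Tv=0$ and $\nu(v):=\|\mathcal E^\dagger v\|\in[1,\kappa]$. Set $f_i=v_i$ on the middle third of $I$, and interpolate linearly on the other two thirds. These agents reproduce all answers, and each $f_i$ has a zero in $[-R,R]$.

For $\alpha\ge\nu(v)/2$, inequality (1) shows that a translate of $-\alpha^{-1}(\mathcal E\mathcal E^T)^\dagger v$ has all its entries in the middle third. It is a steady-state output, so $r(\alpha)=\nu(v)/\alpha$. For smaller gains, $r(\alpha)\ge2$ by Lemma 1. The agents are therefore admissible for Problem 2, and the returned gain must satisfy

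$$\nu(v)\le\hat\alpha\le\nu(v)/(1-\delta) \tag{9}$$

for every such $v$. On the path, $\nu(v)^2=\sum_{l<n}(v_1+\dots+v_l)^2$.

*First bound.* Use $v=\tau(\mathbf e_1-\mathbf e_2)$ with $\tau\in[1,\kappa]$, so that $\nu(v)=\tau$. At each experiment on agent 1 or 2, retain at least half of the remaining interval for $\ln\tau$. For the other agents, retain $0\in J_i$. The final interval has length at least $4^{-q}\ln\kappa$. By (9),

$$4^{-q}\ln\kappa\le-\ln(1-\delta)\le2\delta .$$

*Second bound.* Let $b=\lfloor n/4\rfloor$, and suppose $b\ge12\cdot4^q$. Put $h=(2b)^{-1/2}$. For $j=1,\dots,2b$, maintain an interval $T_j$, initially $[h,5h/4]$, with $T_j\subseteq J_{2j-1}$ and $-T_j\subseteq J_{2j}$. At each experiment on one of these two agents, retain at least half of $T_j$. For $i>4b$, retain $0\in J_i$ and set $v_i=0$.

At the end, each $T_j$ contains an interval $[\tau_j,\tau_j+w]$ with $w=4^{-q-1}h$. For $0\le\omega\le w$, define $v(\omega)\in\prod_iJ_i$ by

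$$(v_{2j-1},v_{2j})=\begin{cases}(\tau_j+\omega,\,-\tau_j),&j\le b,\\(\tau_j,\,-\tau_j-\omega),&b<j\le2b.\end{cases}$$

Its entries sum to zero, and $1\le\nu(v(0))\le5/4$. The partial sum ending at $2j-1$ is at least $\tau_j$, and the one ending at $2j$ equals $\omega\min\{j,2b-j\}$. Therefore

$$\nu(v(w))^2\ge1+\tfrac23b^3w^2=1+\frac{b^2}{48\cdot16^q}\ge4 .$$

By continuity, $\nu(v(\omega))=2\le\kappa$ for some $\omega$. Applying (9) to this vector and to $v(0)$ gives $2\le\hat\alpha\le5/3$, a contradiction. ∎
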